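\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Getting the worst-case bits from a quantum random access code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum random access code stores an $n$-bit string $x$ so that any chosen bit can be read with success probability at least $p\in(1/2,1)$. Lin and de Wolf showed that one measurement produces a guess for all of $x$ with at most $2p(1-p)n$ expected errors. They conjectured that every individual bit can have error probability at most $2p(1-p)$. We extend their theorem from the set of all positions to sets of any given size $k$: one measurement makes at most $2p(1-p)n/(1+4p(1-p)(n/k-1))$ expected errors on every set of $k$ positions, for every $x$. For codes of unrestricted length, we then determine the best error rate and the best bias that can be guaranteed on such sets, up to absolute constant factors, for all $n$, $k$ and $p$. When $k\to\infty$ and $k/n\to0$, we determine the error rate up to a factor $1+o(1)$. The case $k=1$ refutes the conjecture: for every fixed $p$, the best bias that can be guaranteed for every bit is $\Theta(1/\sqrt n)$.
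\end{abstract}

\section{Introduction}

\subsection{Decoding many bits of a quantum random access code}

Random access codes~\cite{ANTV} ask for a weak form of decoding: the receiver picks one position and only has to learn the bit stored there.

\begin{definition}
An $(n,m,p)$-quantum random access code (QRAC) assigns an $m$-qubit state $\rho_x$ to each $x\in\bits^n$. For each $i\in[n]$ it has a two-outcome measurement that, on every $\rho_x$, returns $x_i$ with probability at least $p$.
\end{definition}

For fixed $p$, the shortest such codes have $m=(1-H(p))n+O(\log n)$, where $H$ is the binary entropy~\cite{ANTV,Nay}. The $n$ decoders may be incompatible, so it is not obvious that one copy of $\rho_x$ reveals many bits at once. Lin and de Wolf~\cite[Theorem~3]{LW} proved that it does. Every QRAC has a measurement whose outcome $y\in\bits^n$ satisfies
\begin{equation}\label{eq:LW}
\E[d_H(x,y)]\le 2p(1-p)n\qquad\text{for every }x,
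\end{equation}
where $d_H$ is the Hamming distance. Tan and Jafar~\cite{TJ} used the average-case form of this bound to find the optimal average success probability of codes with $m=n-1$ and $m=n-2$. The bound cannot be lowered for all $n$ and $p$. The standard code with $n=2$, $m=1$ and $p=\cos^2(\pi/8)$ attains it, because one qubit identifies a uniform two-bit string with probability at most $1/2$~\cite{Nay}.

What Eq.~\eqref{eq:LW} leaves open is where the errors are. It allows a constant fraction of the positions, chosen depending on $x$, to be wrong every time. Lin and de Wolf conjectured that this can be avoided: some measurement should have $\Pr[y_i\ne x_i]\le2p(1-p)$ for every $x$ and every $i$~\cite[Conjecture~1]{LW}.

\subsection{Our results: getting the bits that an adversary asks for}

Their theorem and their conjecture are the two ends of one question. We announce a measurement. An adversary then picks $x$ and a set $S$ of $k$ positions, and we pay for the errors inside $S$. The measurement may depend on the code and on $k$, but not on $x$ or $S$.

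\begin{definition}
For $k\in[n]$ and $1/2<p<1$, the optimal error rate and the optimal bias are
\[
\delta(n,k,p)=\sup_{\rm QRAC}\ \min_{Q}\ \max_{x,\ |S|=k}\ \frac1k\,\E[d_H(x_S,y_S)],
\qquad \gamma(n,k,p)=1-2\delta(n,k,p).
\]
The supremum is over $(n,m,p)$-QRACs with any $m$, the minimum is over POVMs $Q$ with outcomes in $\bits^n$, and $y$ is the outcome of $Q$ on $\rho_x$.
\end{definition}

Throughout the paper we write
\[
\eps=1-p,\qquad \beta=2p-1,\qquad \nu=4p(1-p)=1-\beta^2,\qquad \alpha=\frac kn,\qquad \theta=\frac{\beta^2}{\nu n}.
\]

Our first result (Theorem~\ref{th:worst}) is that every QRAC has, for each $k$, a measurement with
\[
\E[d_H(x_S,y_S)]\le\frac{2p(1-p)n}{1+4p(1-p)(n/k-1)}\qquad\text{for every $x$ and every $S$ of size $k$.}
\]
At $k=n$ this is exactly Eq.~\eqref{eq:LW}. For $k<n$ it is strictly below both $2p(1-p)n$, which is what Eq.~\eqref{eq:LW} gives for $S$, and $k/2$, which is what random guessing gives.

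Our second result (Theorem~\ref{th:order}) finds the optimum for all $n,k,p$, up to absolute constant factors:
\[
\gamma(n,k,p)=\Theta\big(\min\{1,\ k\theta+\sqrt\theta\}\big),
\qquad
\delta(n,k,p)=\Theta\big(\min\{1,\ \eps n/k\}\big).
\]
The first formula is the informative one when the error rate is near $1/2$, and the second when it is near $0$.

Our third result (Theorem~\ref{th:sharp}) finds the leading constant of the error rate when $k\to\infty$ and $k/n\to0$. In that range, uniformly in $p$,
\[
\delta(n,k,p)=(1+o(1))\,F(\eps n/k),\qquad\text{where } F(\Lambda)=\tfrac12+\Lambda-\sqrt{\tfrac14+\Lambda^2}.
\]
Since $F(\Lambda)\le\Lambda$, such a set need never contain more than $(1+o(1))(1-p)n$ expected errors. For $p$ near $1$ this halves the bound from Eq.~\eqref{eq:LW}.

Taking $k=1$ shows that the conjecture is false for every $p\in(1/2,1)$ once $n$ is large (Corollary~\ref{cor}). It fails even for codes whose length is optimal up to $O(\log n)$ qubits. The bare failure can also be deduced from a recent result of Gavinsky~\cite{Gav}. Combined with the message compression in~\cite{LW}, the conjecture would make classical one-way communication essentially as efficient as quantum for total Boolean functions, and Gavinsky proves a quadratic separation between the two. Our counterexamples do not use this separation, and their bias is of optimal order.

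Sections~\ref{sec:avg} and~\ref{sec:worst} follow the plan of~\cite{LW}: analyze the pretty good measurement (PGM) one bit at a time, as K\"onig and Terhal~\cite{KT} did, and then apply the minimax theorem. The new step is to let the PGM guess the adversary's set along with $x$, and to exploit the symmetry between the true pair and the guessed pair. Section~\ref{sec:weak} obtains the term $\sqrt\theta$ from weak measurements. Section~\ref{sec:lb} builds hard codes by projecting classical encodings of fixed-weight strings onto a random subspace. For weight one, these codes are close relatives of the hiding fingerprints of Gavinsky and Ito~\cite{GI} (see also~\cite{FHS}). Section~\ref{sec:tight} matches the upper and lower bounds.

\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm (or the length of a vector), $\|\cdot\|_F$ for the Frobenius norm, and $\hat x_i=(-1)^{x_i}$. The $i$th decoder of a QRAC is described by the difference $M_i$ of its two POVM elements. This is a Hermitian matrix with
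\[
\|M_i\|\le1\qquad\text{and}\qquad \hat x_i\Tr(M_i\rho_x)\ge\beta\quad\text{for all }x.
\]
We will use that $2\eps\le\nu\le4\eps$, and hence $\theta\le1/(2\eps n)$. The function $F$ is increasing and concave on $[0,\infty)$, with $F(0)=0$, $F'(0)=1$ and limit $1/2$ at infinity. The number $\xi=1-2F(\Lambda)\in(0,1]$ satisfies
\begin{equation}\label{eq:xi}
1-\xi^2=4\Lambda\xi.
\end{equation}

\subsection{Pretty good measurement}

Let a label $u$ be drawn with probability $P_u$ and encoded as $\rho_u$, and put $\rho=\E[\rho_u]$. We work on the support of $\rho$. Observables are compressed to it, and POVMs are completed arbitrarily outside it. The PGM~\cite{HW} has elements $P_u\rho^{-1/2}\rho_u\rho^{-1/2}$. If $u'$ is its outcome on $\rho_u$, then
\begin{equation}\label{eq:joint}
\Pr[u,u']=P_uP_{u'}\Tr(\rho_u\rho^{-1/2}\rho_{u'}\rho^{-1/2}),
\end{equation}
which is symmetric in $u$ and $u'$. The next fact is the Cauchy--Schwarz argument behind the usual PGM bounds~\cite{BK,KT}. We keep a term $J$ that is usually discarded. For unitary $M$, it is the Wigner--Yanase skew information.

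\begin{fact}\label{f:pgm}
Let $M$ be Hermitian with $\|M\|\le1$, and let $J=1-\Tr(\rho^{1/2}M\rho^{1/2}M)$. Then $\|\rho^{1/2}M-M\rho^{1/2}\|_F^2\le2J$, so $J\geq 0$. For every real function $\phi$ of the label, $\E[\phi(u)\phi(u')]\ge0$ and
\[
\big(\E[\phi(u)\Tr(M\rho_u)]\big)^2\le(1-J)\,\E[\phi(u)\phi(u')].
\]
\end{fact}

\begin{proof}
The squared norm of the commutator is $2\Tr(\rho M^2)-2(1-J)\le2J$. Let $\Phi=\E[\phi(u)\rho_u]$. By Eq.~\eqref{eq:joint}, $\E[\phi(u)\phi(u')]=\|\rho^{-1/4}\Phi\rho^{-1/4}\|_F^2$. Also $1-J=\|\rho^{1/4}M\rho^{1/4}\|_F^2$. The inner product of these two matrices is $\Tr(M\Phi)$, so Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Random subspaces}

Section~\ref{sec:lb} uses two standard results. The first is Gordon's escape theorem.

\begin{fact}[\cite{Gor}]\label{f:gordon}
Let $K$ be a nonempty closed subset of the unit sphere of $\R^L$, with Gaussian width $w(K)=\E\max_{v\in K}\langle z,v\rangle$, where $z$ is a standard Gaussian vector. Let $\ell_j\ge j/\sqrt{j+1}$ be the expected length of a standard Gaussian vector in $\R^j$. If $w(K)<\ell_j$, then a uniformly random subspace of codimension $j$ meets $K$ with probability at most $3.5\,e^{-(\ell_j-w(K))^2/18}$.
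\end{fact}

\begin{fact}[{see \cite[Chapter~5]{Mec}}]\label{f:conc}
If a real function on $SO(L)$ is $\kappa$-Lipschitz in the Frobenius norm, then its variance under the Haar measure is $O(\kappa^2/L)$.
\end{fact}

\section{Using the PGM to predict an average-case set of bits}\label{sec:avg}

We first let the adversary draw $(x,S)$ from a known distribution. The set may be arbitrarily correlated with the string.

\begin{theorem}\label{th:avg}
Fix an $(n,m,p)$-QRAC and a distribution on pairs $(x,S)$ with $|S|=k$. There is a POVM whose outcome $y$ has average bias $\Gamma=\frac1k\E\sum_{i\in S}\hat x_i\hat y_i$ satisfying both
\[
\Gamma\ge\frac{k\theta}{1+k\theta}
\qquad\text{and}\qquad
\Gamma\ge1-2F\Big((1+5\sqrt\alpha)\frac{\eps}{\alpha}\Big)-2\eps.
\]
\end{theorem}

\begin{proof}
Apply the PGM for the ensemble with labels $(x,S)$ and states $\rho_x$, and call its outcome $(x',S')$. Fix a position $i$ and let $\alpha_i=\Pr[i\in S]$. The average of $\alpha_i$ over $i$ is $\alpha$. Split the $i$th sign into two parts,
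\[
f=\hat x_i\,\mathbf 1[i\in S],\qquad g=\hat x_i\,\mathbf 1[i\notin S],
\]
and let $f',g'$ be the same functions of $(x',S')$. Put
\[
A=\E[ff'],\qquad B=\E[fg']=\E[gf'],\qquad C=\E[gg'].
\]
We output $\hat y_i=f'+g'$ if $B\ge0$, and $\hat y_i=f'-g'$ otherwise. Thus we either copy the guessed bit, or flip it when $i\notin S'$. With this rule,
\[
V_i:=\E[f\hat y_i]=A+|B|,\qquad \Gamma=\frac1\alpha\cdot\frac1n\sum_iV_i.
\]
For $s\in[0,1]$, Fact~\ref{f:pgm} with $M=M_i$ and $\phi=f+sg$ gives
\begin{equation}\label{eq:key}
\beta^2\big(\alpha_i+s(1-\alpha_i)\big)^2\le(1-J)(A+2sB+s^2C).
\end{equation}
The two claims come from two ways of bounding $C$.

\medskip\noindent\emph{The first bound.}
By the symmetry of Eq.~\eqref{eq:joint},
\[
C\le\Pr[i\notin S,\ i\notin S']=1-\alpha_i-\Pr[i\in S,\ i\notin S']\le1-\alpha_i-|B|.
\]
Since $2s-s^2\le1$, it follows that $A+2sB+s^2C\le V_i+s^2(1-\alpha_i)$. As $J\ge0$, Eq.~\eqref{eq:key} yields
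\[
V_i\ge\beta^2\big(\alpha_i+s(1-\alpha_i)\big)^2-s^2(1-\alpha_i).
\]
The right-hand side is convex in $\alpha_i$, so averaging over $i$ gives
\[
\alpha\Gamma\ge\beta^2\big(\alpha+s(1-\alpha)\big)^2-s^2(1-\alpha).
\]
Choose $s=\alpha\beta^2/(\nu+\alpha\beta^2)=k\theta/(1+k\theta)$. This value satisfies $s=\beta^2(\alpha+s(1-\alpha))$, so the right-hand side equals $s\alpha$. Hence $\Gamma\ge s$.

\medskip\noindent\emph{The second bound.}
Let $e=\Pr[i\in S\cap S',\ x_i\ne x_i']$. Then $\Pr[i\in S\cap S']=A+2e$, and so
\begin{equation}\label{eq:C}
C\le\Pr[i\notin S,\ i\notin S']=1-2\alpha_i+A+2e.
\end{equation}
We claim that $e$ is essentially paid for by $J$:
\begin{equation}\label{eq:e}
2e\le J+20\eps\sqrt{\alpha_i}.
\end{equation}
For $b\in\bits$ let $\tau_b=\E\big[\mathbf 1[i\in S,\ x_i=b]\,\rho_x\big]$, and define the block matrices
\[
T=\begin{pmatrix}\tau_0^{1/2}&\tau_1^{1/2}\end{pmatrix},\qquad
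Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad
G=T^*\rho^{-1/2}T,\qquad R=MT-TZ.
\]
We need three observations. First, $TT^*=\tau_0+\tau_1\le\rho$, so $\|\rho^{-1/2}T\|\le1$. Second, Eq.~\eqref{eq:joint} gives $e=2\Tr(\tau_0\rho^{-1/2}\tau_1\rho^{-1/2})$, so $\|ZG-GZ\|_F^2=4e$. Third,
\[
\|R\|_F^2\le2\alpha_i-2\Tr\big(M(\tau_0-\tau_1)\big)\le2(1-\beta)\alpha_i=4\eps\alpha_i.
\]
Substituting $TZ=MT-R$, we obtain
\[
ZG-GZ=T^*\rho^{-1/2}\big(\rho^{1/2}M-M\rho^{1/2}\big)\rho^{-1/2}T-R^*\rho^{-1/2}T+T^*\rho^{-1/2}R.
\]
Taking Frobenius norms and using Fact~\ref{f:pgm} gives $2\sqrt e\le\sqrt{2J}+4\sqrt{\eps\alpha_i}$. Equivalently,
\[
2e\le J+4\sqrt{2J\eps\alpha_i}+8\eps\alpha_i.
\]
At $s=1$, Eq.~\eqref{eq:key} shows that $J\le1-\beta^2\le4\eps$. Since $8\sqrt2+8<20$, Eq.~\eqref{eq:e} follows.

Now apply the AM--GM inequality to Eq.~\eqref{eq:key}, and then use Eqs.~\eqref{eq:C} and~\eqref{eq:e}:
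\begin{align*}
2s\beta\big(\alpha_i+s(1-\alpha_i)\big)
&\le A+2sB+s^2C+s^2(1-J)\\
&\le(1+s^2)V_i+2s^2(1-\alpha_i)+20s^2\eps\sqrt{\alpha_i}.
\end{align*}
Because $1-\beta=2\eps$, this implies $(1+s^2)V_i\ge2s\beta\alpha_i-4s^2\eps(1+5\sqrt{\alpha_i})$. Average over $i$, using the concavity of the square root, and divide by $\alpha$. With $\Lambda=(1+5\sqrt\alpha)\eps/\alpha$ we get
\[
(1+s^2)\Gamma\ge2s\beta-4s^2\Lambda.
\]
Choose $s=1-2F(\Lambda)$. By Eq.~\eqref{eq:xi}, the right-hand side is $s(1+s^2)-4\eps s$. Hence $\Gamma\ge s-2\eps$.
\end{proof}

\section{Using the minimax theorem to predict a worst-case set of bits}\label{sec:worst}

Theorem~\ref{th:avg} allows every joint distribution of $x$ and $S$, so both can now be made worst-case.

\begin{theorem}\label{th:worst}
For every $(n,m,p)$-QRAC and every $k\in[n]$, there is a POVM such that for all $x\in\bits^n$ and all $S\subseteq[n]$ of size $k$,
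\[
\E[d_H(x_S,y_S)]\le\min\left\{\frac{2p(1-p)n}{1+4p(1-p)(n/k-1)},\ \ kF\Big((1+5\sqrt\alpha)\frac\eps\alpha\Big)+\eps k\right\}.
\]
The expectation is over the measurement outcome $y$ only. In particular, $\gamma(n,k,p)\ge k\theta/(1+k\theta)$.
\end{theorem}

\begin{proof}
The expected number of errors in $S$ is bilinear in the distribution of $(x,S)$ and in the POVM, and both range over compact convex sets. For each distribution, Theorem~\ref{th:avg} supplies a POVM with $k(1-\Gamma)/2$ expected errors. This is at most the stated minimum, because
\[
\frac{k}{2(1+k\theta)}=\frac{k\nu}{2(\nu+\alpha\beta^2)}=\frac{\nu n/2}{1+\nu(1/\alpha-1)}.
\]
By the minimax theorem, one POVM meets this bound for all distributions, including the point masses.
\end{proof}

\section{Using weak measurements to predict every bit}\label{sec:weak}

For fixed $p$ and $k=1$, Theorem~\ref{th:worst} gives a bias of order $1/n$. For small sets it is better to measure all the decoders weakly.

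\begin{theorem}\label{th:weak}
Every $(n,m,p)$-QRAC has a POVM with $\E[\hat x_i\hat y_i]\ge\frac1{10}\min\{1,\sqrt\theta\}$ for every $x$ and every $i$.
\end{theorem}

For constant $\eps$ this follows from the known fact that $n$ binary measurements become jointly measurable when their observables are scaled by $1/\sqrt n$~\cite{PSS,BN}. To gain the factor of order $1/\sqrt\eps$, we use a potential argument in the spirit of the quantum union bound~\cite{Gao,OV}.

\begin{proof}
Add one ancilla qubit in the state $|0\rangle$, and replace each $M_j$ by
\[
\begin{pmatrix}M_j&\sqrt{I-M_j^2}\\ \sqrt{I-M_j^2}&-M_j\end{pmatrix}.
\]
This preserves the expectations on the code states, so we may assume $M_j^2=I$.

Suppose first that $\eps>1/100$. The operators $Q_y=2^{-n-1}(I+n^{-1/2}\sum_j\hat y_jM_j)^2$ form a POVM with $\sum_y\hat y_iQ_y=M_i/\sqrt n$. Each bit therefore has bias at least $\beta/\sqrt n=\sqrt{\nu\theta}\ge\sqrt\theta/10$.

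Now suppose that $\eps\le1/100$. Put $r=\min\{1,1/(25n\eps)\}$ and $s=r/(1+r)$. For $j=1,\dots,n$ in turn, obtain $\hat y_j=\pm1$ from the measurement with Kraus operators $(\sqrt{1-s}\,I\pm\sqrt s\,M_j)/\sqrt2$. The mean of its outcome is $2\sqrt{s(1-s)}$ times the current expectation of $M_j$. Averaged over outcomes, it applies $M_j$ to the state with probability $s$ and otherwise does nothing.

Fix $x$ and $i$. Let $\psi$ purify $\rho_x$, and write $\hat x_jM_j=I-2\Pi_j$. Then $\Pi_j$ is a projector with $\|\Pi_j\psi\|^2\le\eps$. Just before step $i$, the state is a mixture of vectors $U\psi$. Here $U$ is an ordered product that contains each $I-2\Pi_j$ with $j<i$ independently with probability $s$. Hence $\E[U\psi]=\varphi_{i-1}$, where $\varphi_0=\psi$ and $\varphi_j=(I-2s\Pi_j)\varphi_{j-1}$.

With $w=\Pi_j\psi$ and $z=\Pi_j\varphi_{j-1}$, we have
\[
\|2\psi-\varphi_j\|^2-\|2\psi-\varphi_{j-1}\|^2
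=8s\operatorname{Re}\langle w,z\rangle-4s(1-s)\|z\|^2
\le\frac{4s}{1-s}\|w\|^2\le4r\eps.
\]
Summing gives $\|2\psi-\varphi_{i-1}\|\le\sqrt{1+4rn\eps}\le1+2rn\eps$. Taking the inner product with $\psi$ shows that $\operatorname{Re}\langle\psi,\varphi_{i-1}\rangle\ge1-2rn\eps$. Therefore $\E\|U\psi-\psi\|^2\le4rn\eps\le4/25$, and the triangle inequality gives
\[
\big(\E\|\Pi_iU\psi\|^2\big)^{1/2}\le\sqrt\eps+\tfrac25\le\tfrac12.
\]
So $\hat x_iM_i$ still has expectation at least $1/2$ at step $i$. The bias of bit $i$ is thus at least $\sqrt{s(1-s)}\ge\sqrt r/2$. This is at least $\frac1{10}\min\{1,\sqrt\theta\}$, since $\theta\le1/(n\eps)$.
\end{proof}

\section{Lower bound for the error: QRACs from random subspaces}\label{sec:lb}

We start from a classical encoding, in which different strings occupy orthogonal blocks, and project it onto a random subspace. Let $X$ be a fixed set of size $N$ and fix $t\in(0,1)$. Write $\R^L=\bigoplus_{x\in X}\R^r$ with $L=Nr$, and let $D_x$ project onto the block of $x$. For $c:X\to\R$, put $D_c=\sum_xc(x)D_x$, and let $\bar c$ and $\sigma^2$ be the mean and variance of $c$ under the uniform distribution. Let $\cW$ be a uniformly random subspace of dimension $d=\lfloor tL\rfloor$, with projector $P$, and define
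\[
\rho_x=PD_xP/\Tr(PD_x).
\]

\begin{lemma}\label{lem:random}
Fix a function $c$, a number $c^*\ge\max c$, and a subset $X_1\subset X$ of density $q\in(0,1)$. As $r\to\infty$, the following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] For all $x$, $\Tr(PD_x)=(1+o(1))d/N$ and $\Tr(D_c\rho_x)=tc(x)+(1-t)\bar c+o(1)$.
\item[(b)] $PD_cP\le\big(\bar c+t(c^*-\bar c)+2\sigma\sqrt t+o(1)\big)P$.
\item[(c)] Let $\Pi$ project onto the span of the supports of the $\rho_x$ with $x\in X_1$. For all $x\notin X_1$,
\[
\Tr(\Pi\rho_x)\le\frac{q(1-t)}{t(1-q)}+o(1).
\]
\end{enumerate}
\end{lemma}

Norms of random compressions as in (b) can be computed with free probability~\cite{BCN}. The estimate we need has a short proof from Gordon's theorem.

\begin{proof}
(a) Each diagonal entry $P_{jj}$ has a beta distribution with mean $d/L$ and variance $O(1/L)$. Also $\sum_{l\ne j}P_{jl}^2=P_{jj}-P_{jj}^2$. By symmetry, $\E P_{jj}^2=t^2+o(1)$ and $\E P_{jl}^2=(t-t^2+o(1))/L$ for $j\ne l$. Hence
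\[
\frac{\E\Tr(PD_x)}L\to\frac tN,\qquad
\frac{\E\Tr(PD_cPD_x)}L\to\frac{t^2c(x)+t(1-t)\bar c}N.
\]
Both normalized traces are $O(L^{-1/2})$-Lipschitz functions of the rotation that generates $\cW$. They concentrate by Fact~\ref{f:conc}, and (a) follows.

(b) We may assume $\sigma>0$. Fix $\eta>0$ and put
\[
u=\sigma/\sqrt t,\qquad \zeta=c^*+u,\qquad \lambda=\bar c+t(\zeta-\bar c)+\sigma^2/u+\eta.
\]
Then $\lambda$ is the claimed bound with $\eta$ in place of $o(1)$. Let $g$ be the mean of $1/(\zeta-c)$. Averaging the identity
\[
\frac1{\zeta-c}=\frac1{\zeta-\bar c}+\frac{c-\bar c}{(\zeta-\bar c)^2}+\frac{(c-\bar c)^2}{(\zeta-\bar c)^2(\zeta-c)}
\]
and using $\zeta-c\ge u$ gives $g\le(\zeta-\bar c)^{-1}+(\sigma^2/u)(\zeta-\bar c)^{-2}$. Thus $1/g\ge\zeta-\bar c-\sigma^2/u$, which implies $g(\zeta-\lambda)\le1-t-\eta g$.

Let $K$ be the set of unit vectors $v$ with $\langle v,D_cv\rangle\ge\lambda$. We must show that $\cW$ misses $K$, and may assume $K$ is nonempty. For $v\in K$ and any $z$, Cauchy--Schwarz gives
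\[
\langle z,v\rangle^2\le\langle z,(\zeta I-D_c)^{-1}z\rangle\,\langle v,(\zeta I-D_c)v\rangle\le\langle z,(\zeta I-D_c)^{-1}z\rangle\,(\zeta-\lambda).
\]
Hence $w(K)^2\le Lg(\zeta-\lambda)\le(1-t-\eta g)L$. The codimension of $\cW$ is at least $(1-t)L$, so by Fact~\ref{f:gordon} it misses $K$ with probability tending to $1$.

(c) Let $D=\sum_{x\in X_1}D_x$. Then $\Pi$ projects onto the range of $PD$. So its rank is at most $qL$, and $\Pi D=\Pi PD=PD$. By (a),
\[
\Tr(\Pi(I-D))\le qL-\Tr(PD)=(q(1-t)+o(1))L.
\]
Apply an independent Haar-random rotation $O$ of the range of $I-D$, acting as the identity on the range of $D$. This preserves the distribution of $\cW$ and maps $\Pi$ to $O\Pi O^T$. For $x\notin X_1$, the mean of $\Tr(O\Pi O^TD_x)$ over $O$ is $\Tr(\Pi(I-D))/((1-q)N)$, and its fluctuations are $o(L)$ by Fact~\ref{f:conc}. Finally, $\Tr(\Pi\rho_x)=\Tr(\Pi D_x)/\Tr(PD_x)$, and the denominator is $(1+o(1))tL/N$.
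\end{proof}

We apply this to the strings of Hamming weight $h$, and write $q=h/n$. Given a POVM and a uniformly random $x$ of weight $h$, let $a$ be the expected fraction of the ones of $x$ that $y$ gets wrong. Let $b$ be the expected fraction of the zeros that $y$ gets wrong. The expected density of ones in $y$ is then $\mu=q(1-a)+(1-q)b$.

\begin{theorem}\label{th:hard}
Let $1\le h\le n/2$ and $0<t<1$. Suppose that
\[
\text{(i)}\quad\frac{q(1-t)}{t(1-q)}<\eps
\qquad\text{or}\qquad
\text{(ii)}\quad\beta<\frac1{1+4\sqrt{q/t}}.
\]
Then for some $m$ there is an $(n,m,p)$-QRAC on which every POVM satisfies
\begin{equation}\label{eq:hard}
1-a\le t+(1-t)\mu+2\sqrt{t/h}.
\end{equation}
\end{theorem}

\begin{proof}
Let $X$ be the set of strings of weight $h$, and encode them by the states $\rho_x$ above. Give every other string its own basis vector orthogonal to $\cW$, on which the decoders are exact. We use Lemma~\ref{lem:random} only for finitely many functions and subsets, so for large $r$ one choice of $\cW$ serves for all of them. Its inequalities concern real symmetric matrices, so they remain valid over $\mathbb C$.

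We first check that each bit $i$ can be decoded. Under (i), take $X_1=\{x\in X:x_i=1\}$, which has density $q$, and answer $1$ when $\Pi$ accepts. This is always right if $x_i=1$. By part (c), it errs with probability less than $\eps$ if $x_i=0$.

Under (ii), take $c(x)=x_i$, which has mean $q$ and variance at most $q$. Let
\[
Y=\big(q+t(\tfrac12-q)\big)P-PD_cP.
\]
Part (b), applied to $c$ and to $-c$, gives $\|Y\|\le t/2+2\sqrt{tq}+o(1)$. Part (a) gives $\Tr(Y\rho_x)=\hat x_it/2+o(1)$. So the observable $Y/\|Y\|$ has bias at least $1/(1+4\sqrt{q/t})-o(1)$, which exceeds $\beta$ for large $r$.

Now consider any POVM $\{Q_y\}$. For each $y$, let $c_y(x)$ be the fraction of the ones of $x$ at which $y$ also has a one. This is the average of $h$ bits of $y$ sampled without replacement. So it lies in $[0,1]$, has mean $|y|/n$, and has variance at most $1/(4h)$. The numbers $\pi_y=\Tr(Q_yP)/d$ sum to $1$. By part (a), uniformly over all POVMs,
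\[
\mu=\sum_y\pi_y\frac{|y|}n+o(1),\qquad
1-a=\frac1d\sum_y\Tr(Q_yPD_{c_y}P)+o(1).
\]
Applying part (b) to each $c_y$ with $c^*=1$ gives
\[
1-a\le\sum_y\pi_y\Big(t+(1-t)\frac{|y|}n+\sqrt{t/h}\Big)+o(1).
\]
For large $r$ this implies Eq.~\eqref{eq:hard}.
\end{proof}

\section{Tight bounds, and the conjecture of Lin and de Wolf}\label{sec:tight}

We need two elementary tools. The first converts the rates $a$ and $b$ into errors on a $k$-set.

\begin{fact}\label{f:sets}
Let $\omega\in[0,1]$ satisfy $\omega k\le h$ and $(1-\omega)k\le n-h$. For every POVM there are $x$ and $S$, with $|S|=k$, such that the expected fraction of errors in $S$ is at least $\omega a+(1-\omega)b$.
\end{fact}

\begin{proof}
For $x$ of weight $h$, put mass $\omega/h$ on each one and $(1-\omega)/(n-h)$ on each zero. This distribution on $[n]$ has all entries at most $1/k$, so it is a mixture of uniform distributions on $k$-sets. Now average over $x$.
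\end{proof}

\begin{fact}\label{f:scale}
As a function of $\eps$, with $n$ and $k$ fixed, $\delta$ is nondecreasing and satisfies $\delta(\eps)\ge\eps$ and $\delta(w\eps)\ge w\,\delta(\eps)$ for $0<w\le1$.
\end{fact}

\begin{proof}
A code with error at most $\eps$ also qualifies for any larger error. The classical code that flips each bit independently with probability $\eps$ shows $\delta(\eps)\ge\eps$, by averaging over uniform $x$. For the last claim, replace $\rho_x$ by $w\rho_x\oplus(1-w)|x\rangle\langle x|$. This code has error at most $w\eps$, and any POVM for it compresses to a POVM for the original code on the first summand.
\end{proof}

\begin{theorem}\label{th:order}
For all $n$, all $k\in[n]$ and all $p\in(1/2,1)$,
\[
\tfrac1{12}\min\{1,\ k\theta+\sqrt\theta\}\le\gamma(n,k,p)\le\min\{1,\ 260(k\theta+\sqrt\theta)\},
\]
and $\delta(n,k,p)=\Theta(\min\{1,\eps n/k\})$ with absolute constants.
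\end{theorem}

\begin{proof}
Theorems~\ref{th:worst} and~\ref{th:weak} give $\min\{1,k\theta\}\le2\gamma$ and $\min\{1,\sqrt\theta\}\le10\gamma$. Adding them proves the lower bound on $\gamma$.

For the upper bound, take any $1\le h\le n/2$ and put $t=65h\theta$. Suppose $t<1$. If $\beta\ge1/2$, then $h\theta=q\beta^2/\nu\ge q/(16\eps)$, so $t>2q/\eps$ and condition (i) of Theorem~\ref{th:hard} holds. If $\beta<1/2$, then $t\ge65q\beta^2$, so $4\sqrt{q/t}<1/(2\beta)<1/\beta-1$ and condition (ii) holds. Since $1-a-\mu=(1-q)(1-a-b)$, the resulting code forces
\begin{equation}\label{eq:ab}
1-a-b\le2\big(t+2\sqrt{t/h}\big)\le130(h\theta+\sqrt\theta).
\end{equation}
If $t\ge1$, then Eq.~\eqref{eq:ab} holds trivially for any code.

Unless $k=n$ is odd, we can take $h=\lceil k/2\rceil$. Fact~\ref{f:sets} with $\omega=1/2$ then gives $\gamma\le130(k\theta+\sqrt\theta)$.

If $k=n$ is odd, use the construction on $n+1$ bits with $h=(n+1)/2\le k$; its value of $\theta$ is smaller. Strings of weight $h$ are determined by their first $n$ bits. So we get an $n$-bit code by assigning their states to these prefixes and encoding all other strings classically. A POVM with bias $\gamma_0$ for this code, extended by a random last bit, has $1-a-b\ge\gamma_0n/(n+1)$. Hence Eq.~\eqref{eq:ab} gives $\gamma_0\le260(k\theta+\sqrt\theta)$.

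For the error rate, Theorem~\ref{th:worst} gives $\delta\le\min\{1/2,\,2\eps n/k\}$. Conversely, let $\eps_0=10^6k/n$. If $\eps_0<1/2$, then at error $\eps_0$ we have $k\theta\le10^{-6}$, so $\gamma\le1/2$ and $\delta\ge1/4$. Fact~\ref{f:scale} then gives $\delta(\eps)\ge\frac14\min\{1,\eps/\eps_0\}$ for all $\eps$. If $\eps_0\ge1/2$, the same fact gives $\delta(\eps)\ge\eps\ge\eps/(2\eps_0)$.
\end{proof}

For sets that are large but cover a vanishing fraction of the positions, the PGM and the random codes agree in the leading constant as well.

\begin{theorem}\label{th:sharp}
Along any sequence of triples $(n,k,p)$ with $k\to\infty$ and $k/n\to0$,
\[
\delta(n,k,p)=(1+o(1))\,F\big((1-p)n/k\big).
\]
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $\Lambda=\eps/\alpha$ has a limit $\Lambda_\infty\in[0,\infty]$.

\medskip\noindent\emph{Upper bound.}
Theorem~\ref{th:worst} and the concavity of $F$ give $\delta\le(1+5\sqrt\alpha)F(\Lambda)+\alpha\Lambda$. If $\Lambda_\infty<\infty$, then $\Lambda=O(F(\Lambda))$, so this is $(1+o(1))F(\Lambda)$. If $\Lambda_\infty=\infty$, use $\delta\le1/2$ instead.

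\medskip\noindent\emph{Lower bound.}
We first show that for each constant $\Lambda_1>0$, at error $\eps_1=\Lambda_1\alpha$,
\begin{equation}\label{eq:fixed}
\delta(\eps_1)\ge F(\Lambda_1)-o(1).
\end{equation}
Put
\[
\xi=1-2F(\Lambda_1),\qquad \omega=\frac{1+\xi}2,\qquad t_0=\frac\xi\omega,\qquad h=\lceil\omega k\rceil,
\]
and fix $t\in(t_0,1)$. We have $q=(1+o(1))\omega\alpha\to0$. By Eq.~\eqref{eq:xi},
\[
\omega\,\frac{1-t}{t}<\omega\,\frac{1-t_0}{t_0}=\frac{1-\xi^2}{4\xi}=\Lambda_1.
\]
So condition (i) of Theorem~\ref{th:hard} eventually holds at error $\eps_1$. Since $\mu\le b+q$ and $h\to\infty$, Eq.~\eqref{eq:hard} gives
\[
a+(1-t_0)b\ge a+(1-t)b\ge1-t-o(1).
\]
Multiply by $\omega$ and use $\omega(1-t_0)=1-\omega$. Fact~\ref{f:sets} then yields $\delta(\eps_1)\ge\omega(1-t)-o(1)$. As $t\downarrow t_0$, the main term tends to $1-\omega=F(\Lambda_1)$, which proves Eq.~\eqref{eq:fixed}.

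If $\Lambda_\infty>0$, combine Eq.~\eqref{eq:fixed} with the monotonicity of $\delta$, and let $\Lambda_1\uparrow\Lambda_\infty$. If $\Lambda_\infty=0$, Fact~\ref{f:scale} gives $\delta\ge(\Lambda/\Lambda_1)(F(\Lambda_1)-o(1))$. The claim then follows because $\Lambda\ge F(\Lambda)$, and $F(\Lambda_1)/\Lambda_1\to1$ as $\Lambda_1\downarrow0$.
\end{proof}

Finally we return to single bits.

\begin{corollary}\label{cor}
Fix $p\in(1/2,1)$. The implicit constants below may depend on $p$.
\begin{enumerate}
\item $\delta(n,1,p)=1/2-\Theta(1/\sqrt n)$. Since $2p(1-p)<1/2$, Conjecture~1 of~\cite{LW} is false for all large~$n$.
\item For all large $n$, there is an $(n,m,p)$-QRAC on which every POVM satisfying Eq.~\eqref{eq:LW} has some $x$ and $i$ with $\Pr[y_i=x_i]\le2p(1-p)+O(1/\sqrt n)$.
\item For each fixed $\eta>0$ and all large $n$, there is an $(n,m,p)$-QRAC with $m=(1-H(p))n+O_\eta(\log n)$ on which every POVM has some $x$ and $i$ with $\Pr[y_i\ne x_i]\ge1/2-\eta$.
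\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem~\ref{th:order} with $k=1$ and $\theta=\Theta(1/n)$.

For part 2, use the code from that proof with $h=1$ and $t=65\theta$. Eq.~\eqref{eq:LW} implies $\mu\le2p(1-p)+1/n$. Then Eq.~\eqref{eq:hard} gives $1-a\le2p(1-p)+O(1/\sqrt n)$. Here $1-a$ is the average over $i$ of $\Pr[y_i=1]$, when the only one of $x$ is at position $i$.

For part 3, part 1 provides a code on a constant number $n_0$ of bits on which every POVM errs with probability at least $1/2-\eta$ for some string and position. Tensor it with the code of~\cite{ANTV} for the other $n-n_0$ bits. Once those bits are fixed, their encoding is a fixed ancilla and cannot help the measurement.
\end{proof}

Part 2 explains why the measurement in Theorem~\ref{th:worst} must be allowed to depend on $k$. On some codes, any measurement that achieves Eq.~\eqref{eq:LW} does worse than a coin toss on some bit.

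\section{Open problems}

Theorem~\ref{th:sharp} leaves out the two ends of the range of $k$, where Theorem~\ref{th:order} determines the answer only up to constant factors. What is the limit of $\gamma(n,1,p)$ as $n\to\infty$ with $(1-p)n$ fixed? What is the limit of $\delta(n,k,p)$ when $p$ and $k/n\in(0,1)$ are fixed? Also, the measurement in Theorem~\ref{th:worst} comes from the minimax theorem, and we do not know whether it can be implemented efficiently given circuits for the decoders.

\begin{thebibliography}{ANTV02}
\small
\bibitem[ANTV02]{ANTV} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani. Dense quantum coding and quantum finite automata. \emph{Journal of the ACM}, 49(4):496--511, 2002.
\bibitem[BCN12]{BCN} S.~Belinschi, B.~Collins, and I.~Nechita. Eigenvectors and eigenvalues in a random subspace of a tensor product. \emph{Inventiones Mathematicae}, 190, 2012.
\bibitem[BK02]{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{Journal of Mathematical Physics}, 43:2097--2106, 2002.
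\bibitem[BN18]{BN} A.~Bluhm and I.~Nechita. Joint measurability of quantum effects and the matrix diamond. arXiv:1807.01508, 2018.
\bibitem[FHS10]{FHS} O.~Fawzi, P.~Hayden, and P.~Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. arXiv:1010.3007, 2010.
\bibitem[Gao15]{Gao} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Physical Review A}, 92:052331, 2015.
\bibitem[Gav26]{Gav} D.~Gavinsky. Asymptotic advantage of quantum one-way and SMP communication for total functions. arXiv:2611.07318, 2026.
\bibitem[GI10]{GI} D.~Gavinsky and T.~Ito. Quantum fingerprints that keep secrets. arXiv:1010.5342, 2010.
\bibitem[Gor88]{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, pages 84--106, 1988.
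\bibitem[HW94]{HW} P.~Hausladen and W.~K. Wootters. A ``pretty good'' measurement for distinguishing quantum states. \emph{Journal of Modern Optics}, 41:2385--2390, 1994.
\bibitem[KT08]{KT} R.~K\"onig and B.~Terhal. The bounded-storage model in the presence of a quantum adversary. \emph{IEEE Transactions on Information Theory}, 54(2), 2008.
\bibitem[LW25]{LW} H.-H. Lin and R.~de~Wolf. Getting almost all the bits from a quantum random access code. arXiv:2506.01903, 2025.
\bibitem[Mec19]{Mec} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Nay99]{Nay} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proceedings of 40th IEEE FOCS}, pages 369--376, 1999.
\bibitem[OV21]{OV} R.~O'Donnell and R.~Venkateswaran. The quantum union bound made easy. arXiv:2103.07827, 2021.
\bibitem[PSS18]{PSS} B.~Passer, O.~Shalit, and B.~Solel. Minimal and maximal matrix convex sets. \emph{Journal of Functional Analysis}, 274, 2018.
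\bibitem[TJ26]{TJ} S.~Tan and S.~A. Jafar. Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes. arXiv:2607.10414, 2026.
\end{thebibliography}

\end{document}
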